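# A SHORT PROOF OF CONVERGENCE FOR SOME PARTIALLY PARALLEL GIBBS SAMPLERS

Claude

*Autonomous unpublished manuscript*

Ferrari, Frigessi and Schonmann proved that the invariant measure of the partially parallel Gibbs sampler concentrates on the maxima of the energy, as the temperature goes to zero, for finite one-dimensional nearest neighbor Ising models without external field. For rings with some negative coupling they assume that the weakest coupling is unique. We deduce this theorem from an elementary comparison of two correlation matrices. The proof treats every updating probability in $(0,1)$ and both boundary conditions at once, and it gives a rate. We also give a short proof of their theorem for the ferromagnet with constant couplings and no field on a finite square, with free or periodic boundary conditions.

## 1. Introduction

Simulated annealing looks for the maxima of an energy function $H$ by running a Markov chain while a temperature is slowly lowered. If one spin is resampled at a time, the chain preserves the Gibbs measure, which at low temperature sits on the set $\Omega^*$ of maxima. In the partially parallel scheme of Trouvé [9], each spin is resampled at every step with probability $\tau\in(0,1)$, independently of the others. The Gibbs measure is then in general no longer invariant, and the algorithm can give positive limiting mass to configurations outside $\Omega^*$.

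Ferrari, Frigessi and Schonmann [3] showed that this failure is exceptional for one-dimensional nearest neighbor models without external field. By their main result (Theorems 2 and 3 of [3]), it does not occur with free boundary conditions, nor on a ring whose couplings are nonnegative or have a unique minimum in absolute value.

Their proof, the only one known to us, represents the sequential and the partially parallel dynamics by coalescing signed paths on a common space-time diagram. It uses Trouvé's theorem that the limiting support does not depend on $\tau$, in order to pass to a value of $\tau$ at which single paths have the same law in the two dynamics. It then derives hitting estimates from systems with a frozen spin, and shows that two paths cross often enough to coalesce. Each of the two kinds of ring needs a further argument.

The proof given here needs none of these steps. The mean energy depends only on pair correlations, so it is enough to show that these are close to the Gibbs ones. Off the diagonal, the stationary correlation matrix solves a linear equation. We write down a second solution, close to the Gibbs correlation matrix, and compare the two by looking at the largest entry of their difference.

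The ingredients are classical. The linearity of the one-dimensional updating rule, and the closed equations for correlations that follow from it, go back to Glauber [6]. The voter representation in [3] is the probabilistic form of this linearity. The identity we use for the Gibbs correlations is Callen's [2]. The factor $(I+P)^{-1}$ in our second solution is familiar from the Cayley transform between continuous and discrete time Lyapunov equations (see Smith [8] and Haynes [7]). What we add is the comparison in Lemma 1.

The same dynamics has more recently been studied under the name $\varepsilon$-SCA by Fukushima-Kimura, Kamijima, Kawamura and Sakai [4], who give a high temperature mixing bound and numerical experiments. Fukushima-Kimura and Sakai [5] study concentration on the optima for two other parallel schemes.

Section 2 fixes the notation, and Section 3 proves the one-dimensional theorem. Section 4 treats the two-dimensional ferromagnet (Theorem 4 of [3]). There the simplification is more modest. We keep the idea of [3] of growing a band one line at a time, and replace the renewal and hitting time estimates by a balance of entrances and exits. This also covers free boundary conditions, for which the details are omitted in [3].

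## 2. The dynamics and its invariant measure

Let $\Lambda=\{1,\dots,N\}^d$, with free or periodic boundary conditions, and let $\Omega=\{-1,+1\}^\Lambda$. The energy is

$$H(\eta)=\sum_{\{x,y\}}J_{x,y}\,\eta(x)\eta(y), \tag{1}$$

where the sum is over unordered pairs of distinct sites, and $J_{x,y}=0$ unless $x$ and $y$ are neighbors. (If periodicity joins a pair twice, which happens only for $N=2$, the two couplings are added.) A *bond* is a pair with $J_{x,y}\ne0$. We write $\Omega^*$ for the set of maxima of $H$, and $\nu(f)$ for the mean of $f$ under a measure $\nu$.

For $0\le\beta<\infty$, let $\mu_\beta$ be the Gibbs measure, proportional to $e^{\beta H}$. Under $\mu_\beta$, the conditional mean of $\eta(x)$ given the other spins is

$$m_x(\eta)=\tanh\Big(\beta\sum_{y\ne x}J_{x,y}\,\eta(y)\Big).$$

Resampling the spin at $x$ from its conditional law therefore flips it with probability

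$$p_x(\eta)=\tfrac12\big(1-\eta(x)m_x(\eta)\big).$$

Fix $0<\tau<1$. In one step of the partially parallel Gibbs sampler from $\eta$, the spins flip independently, the one at $x$ with probability $\tau p_x(\eta)$. All transition probabilities are positive, so there is a unique invariant measure $\mu_{\tau,\beta}$. By uniqueness, it is unchanged when all the spins in a connected component of the graph of bonds are reversed.

The link with annealing is a result of Trouvé [9], recalled in Section 2 of [3]. The limit $\mu_{\tau,\infty}=\lim_{\beta\to\infty}\mu_{\tau,\beta}$ exists, and the law of the annealed chain converges to it if $\beta_t\uparrow\infty$ and $\beta_t\le c\ln t$, for a suitable $c>0$ depending on $H$, $\tau$ and $\Lambda$. Our proofs do not use this result, since they find the limit directly.

Some hypothesis on $H$ is necessary. For a ring of three spins with all couplings equal to $-1$, it is shown in [3] that $\mu_{\tau,\infty}$ charges every configuration.

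## 3. The limiting measure for one-dimensional spin glasses

We begin with the comparison of correlations, which holds whatever the signs and sizes of the couplings.

**LEMMA 1.** *If every site belongs to at most two bonds, then for all $x,y\in\Lambda$,*

$$\big|\mu_{\tau,\beta}\big(\eta(x)\eta(y)\big)-\mu_\beta\big(\eta(x)\eta(y)\big)\big|\le\frac{2\tau}{1-\tau}\,\max_z\mu_\beta(p_z).$$

PROOF. Regard configurations as column vectors, and set

$$C=\mu_{\tau,\beta}(\eta\eta^T),\qquad G=\mu_\beta(\eta\eta^T).$$

For a matrix $M$, write $\|M\|=\max_{x,y}|M_{xy}|$.

An odd function of two signs $s,t$ has the form $as+bt$, because it is determined by its values at $(1,1)$ and $(1,-1)$. Hence $m_x(\eta)=(A\eta)(x)$ for a matrix $A$, and $\sum_y|A_{xy}|=\max_\eta|m_x(\eta)|<1$. The mean configuration one step after $\eta$ is $P\eta$, where

$$P=(1-\tau)I+\tau A.$$

The absolute row sums of $P$ are also less than one, and $I+P=(2-\tau)I+\tau A$. So every matrix $M\neq0$ satisfies

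$$\|PMP^T\|<\|M\|,\qquad \|(I+P)M\|\ge2(1-\tau)\|M\|. \tag{2}$$

In particular, $I+P$ is invertible.

Since distinct spins are updated independently, the invariance of $\mu_{\tau,\beta}$ gives

$$C_{xy}=(PCP^T)_{xy}\qquad\text{for }x\ne y. \tag{3}$$

Next let $D=(I-P)G$, so that $D_{xy}=\tau\mu_\beta\big((\eta(x)-m_x(\eta))\,\eta(y)\big)$. For $y\neq x$ this vanishes, as one sees by conditioning on the spins other than $\eta(x)$. Thus $D$ is diagonal, with entries $2\tau\mu_\beta(p_x)$. It follows that $PG=G-D$ is symmetric, that is, $PG=GP^T$.

Now define

$$X=2(I+P)^{-1}G.$$

Then $XP^T=2(I+P)^{-1}PG=PX$, and therefore

$$X-PXP^T=(I-P^2)X=2D,\qquad (I+P)(X-G)=D. \tag{4}$$

By (3) and (4), the matrix $Y=C-X$ agrees with $PYP^T$ off the diagonal. By the first inequality in (2), $\|Y\|$ is then attained on the diagonal. There $C_{xx}=1=G_{xx}$, so $\|C-X\|\le\|X-G\|$. The second parts of (2) and (4) now give

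$$\|C-G\|\le2\|X-G\|\le\frac{\|D\|}{1-\tau}.\qquad\square$$

Let now $d=1$. Call the model *frustrated* if the boundary conditions are periodic, $N\ge3$ and $J_{1,2}J_{2,3}\cdots J_{N,1}<0$. Call a bond *weakest* if it minimizes $|J_{x,y}|$ among all bonds.

**THEOREM 1.** *Let $d=1$ and $0<\tau<1$, with real couplings and free or periodic boundary conditions. If the model is frustrated, assume that no two weakest bonds share a site. Then there is a constant $K$, depending only on $H$, such that for all $\beta\geq 0$,*

$$\mu_{\tau,\beta}(\Omega\setminus\Omega^*)\le\frac{K}{1-\tau}\,\mu_\beta(\Omega\setminus\Omega^*). \tag{5}$$

*As $\beta\to\infty$, the measure $\mu_{\tau,\beta}$ converges to the uniform distribution on $\Omega^*$.*

Free boundary conditions and nonnegative couplings both exclude frustration, and the extra assumption holds when the weakest bond is unique. So Theorem 1 contains Theorems 2 and 3 of [3].

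PROOF. A site that belongs to no bond carries an independent uniform spin and does not affect $H$. We may therefore discard such sites, and assume that some site remains.

We first check that *no two maxima differ at exactly one site*. Say that $\eta$ violates the bond $\{x,y\}$ if $J_{x,y}\eta(x)\eta(y)<0$.

Without frustration, the bonds form either disjoint paths or a ring whose couplings have positive product. Choosing the spins one after another then gives a configuration that violates no bond. Such configurations are the maxima, and flipping one spin in any of them creates a violation.

With frustration, every configuration violates some bond, and any prescribed bond can be the only one violated. So the maxima are the configurations that violate one weakest bond and nothing else. A single flip changes the status of exactly two bonds, which share a site. It can join two maxima only if both bonds are weakest, and this has been excluded.

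Put $\theta=\mu_\beta(\Omega\setminus\Omega^*)$. Draw a configuration from $\mu_\beta$ and resample its spin at $z$. The new configuration also has law $\mu_\beta$, and if the two differ, one of them is not a maximum. Hence

$$\mu_\beta(p_z)\le2\theta. \tag{6}$$

Let $S=\sum_{\{x,y\}}|J_{x,y}|$, so that $|H|\le S$, and let $\Delta>0$ be the difference between the two largest values of $H$. By (1), Lemma 1 and (6),

$$\begin{aligned}\Delta\,\mu_{\tau,\beta}(\Omega\setminus\Omega^*)&\le\max H-\mu_{\tau,\beta}(H)\\&\le\max H-\mu_\beta(H)+\frac{4\tau S\theta}{1-\tau}\\&\le2S\theta+\frac{4\tau S\theta}{1-\tau}.\end{aligned}$$

This proves (5) with $K=4S/\Delta$. Since $\theta\to0$ as $\beta\to\infty$, the measure $\mu_{\tau,\beta}$ concentrates on $\Omega^*$.

It remains to see that the limit is uniform. Without frustration, all maxima have the same mass, by the symmetry noted in Section 2. With frustration, each weakest bond is violated by exactly two maxima, which are opposite and so have the same mass. By Lemma 1 and (6), the probability of violating this bond has the same limit under $\mu_{\tau,\beta}$ as under $\mu_\beta$, namely $2/|\Omega^*|$. $\square$

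## 4. The limiting measure for the two-dimensional ferromagnet

With four neighbors $m_x$ is no longer linear, and we argue differently. Denote the two constant configurations by $+\underline1$ and $-\underline1$.

**THEOREM 2.** *Let $d=2$ and $0<\tau<1$, and let all nearest neighbor couplings equal $\frac12$. Put $\varepsilon=e^{-2\beta}$ for periodic and $\varepsilon=e^{-\beta}$ for free boundary conditions. Then, for fixed $N$ and $\tau$,*

$$\mu_{\tau,\beta}\big(\Omega\setminus\{+\underline1,-\underline1\}\big)=O(\varepsilon).$$

*Consequently $\mu_{\tau,\beta}\to\frac12\delta_{+\underline1}+\frac12\delta_{-\underline1}$ as $\beta\to\infty$.*

PROOF. The case $N=1$ is trivial. For $N=2$ the model is a ring of four spins, and (5) gives the bound. Assume $N\ge3$. Below, $c$ denotes positive constants that depend only on $N$ and $\tau$.

If the spin at $x$ agrees with $a$ of its neighbors and disagrees with $b$ of them, then $p_x=1/(1+e^{\beta(a-b)})$. For both boundary conditions this gives:

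(i) $p_x\le\varepsilon$ if $a>b$, and $p_x\le\varepsilon^2$ if $b=0$;

(ii) $p_x\ge\varepsilon/2$ if $b\ge1$ and one coordinate of $x$ equals $1$;

(iii) $p_x\ge1/2$ if $b\ge2$.

Call a flip with $b\ge2$ *easy*. The probability that the spin at $x$ flips and no other does is at least $\tau(1-\tau)^{N^2}p_x$. So any given easy flip is performed alone with probability at least $c$.

A *line* is a full row or column. Fix a line $L_1$, and number the lines parallel to it so that each $B_k=L_1\cup\dots\cup L_k$ consists of consecutive lines. Set

$$E_k=\{\eta:\eta=+1\text{ on }B_k\},\qquad u_k=\mu_{\tau,\beta}\big(E_k\setminus\{+\underline1\}\big).$$

Let $2\le k\le N$. At a given step, the stationary chain enters $E_k$ and leaves $E_k$ with the same probability, which we call $F_k$. Each site of $B_k$ has at least two neighbors in $B_k$ and at most one outside. Hence, by (i),

$$F_k\le N^2(\varepsilon^2+\varepsilon u_k). \tag{7}$$

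Now start from a configuration in $E_{k-1}\setminus E_k$. Every site of $L_k$ has a plus neighbor in $B_{k-1}$. If $L_k$ contains no plus spin, flip the spin at its first site, using (ii). As long as $L_k$ contains both signs, one of its minus spins has a second plus neighbor in $L_k$, and can be flipped easily. The chain therefore enters $E_k$ within $N$ steps with probability at least $c\varepsilon$, so

$$c\varepsilon\,(u_{k-1}-u_k)\le NF_k. \tag{8}$$

From (7) and (8) we get $u_{k-1}=O(\varepsilon+u_k)$. Since $u_N=0$, this gives $u_1=O(\varepsilon)$. As $L_1$ was arbitrary and the two signs are symmetric, every nonconstant configuration that has a constant line has mass $O(\varepsilon)$.

The other configurations are handled by a deterministic fact, proved below.

**LEMMA 2.** *From every configuration, a finite sequence of easy flips leads to a configuration with a constant line.*

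Let $\eta$ have no constant line. Follow such a sequence up to the first configuration $\xi$ that has one. Then $\xi\ne\pm\underline1$, because a configuration one flip away from $\pm\underline1$ already has a constant line. The sequence does not depend on $\beta$, so invariance gives

$$c\,\mu_{\tau,\beta}(\eta)\le\mu_{\tau,\beta}(\xi)=O(\varepsilon).$$

This proves the bound, and the form of the limit follows by symmetry. $\square$

The proof of the lemma uses the standard rectangle property of bootstrap percolation (see Aizenman and Lebowitz [1]), which we verify along the way.

PROOF OF LEMMA 2. Call a configuration *saturated* if every minus spin has at most one plus neighbor. We reach such a configuration by making easy flips from minus to plus for as long as possible. Among all saturated configurations that can be reached by easy flips, choose one with the fewest plus spins, and suppose that it has no constant line.

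Take a nonempty rectangle $R$ of plus spins that is maximal under inclusion. In the periodic case, rectangles may wrap around the torus. Consider a segment of sites that runs along one side of $R$, just outside it. By maximality, its spins are not all plus. It cannot contain both signs either, since some minus spin would then have one plus neighbor in the segment and another in $R$. Hence all sites outside $R$ and adjacent to it carry minus spins.

Since $R$ contains no line, we may assume, after reflections, that there is such a segment to the left of $R$ and another below it. Flip the spins of $R$ row by row from the bottom, each row from left to right. Every flip is easy, because the left and lower neighbors are minus at that moment.

At the end, the sites of $R$ have no plus neighbors, and no other site has gained one. The new configuration is therefore saturated and has fewer plus spins, a contradiction. $\square$

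## REFERENCES

[1] AIZENMAN, M. and LEBOWITZ, J. L. (1988). Metastability effects in bootstrap percolation. *J. Phys. A* **21** 3801–3813.

[2] CALLEN, H. B. (1963). A note on Green functions and the Ising model. *Phys. Lett.* **4** 161.

[3] FERRARI, P. A., FRIGESSI, A. and SCHONMANN, R. H. (1993). Convergence of some partially parallel Gibbs samplers with annealing. *Ann. Appl. Probab.* **3** 137–153.

[4] FUKUSHIMA-KIMURA, B. H., KAMIJIMA, Y., KAWAMURA, K. and SAKAI, A. (2022). Stochastic optimization: Glauber dynamics versus stochastic cellular automata. arXiv:2211.06809.

[5] FUKUSHIMA-KIMURA, B. H. and SAKAI, A. (2026). Ground-state search MCMC methods incorporating parallel trials. arXiv:2612.44543.

[6] GLAUBER, R. J. (1963). Time-dependent statistics of the Ising model. *J. Math. Phys.* **4** 294–307.

[7] HAYNES, T. (1991). Stable matrices, the Cayley transform, and convergent matrices. *Internat. J. Math. Math. Sci.* **14** 77–81.

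[8] SMITH, R. A. (1968). Matrix equation $XA+BX=C$. *SIAM J. Appl. Math.* **16** 198–201.

[9] TROUVÉ, A. (1990). Parallel simulated annealing and effective optimization: study of the limit measure. Preprint, Univ. Paris-Sud.
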